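# A threshold for connected maximum coverage on scale-free networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms, Connected maximum coverage, Scale-free networks, Submodular maximization

## Abstract

Connected maximum coverage models the search for mutated driver pathways in a gene interaction network. We study it when the network is a Chung–Lu random graph with power-law exponent $\beta$ and minimum weight above 1, while the sets and the budget are arbitrary. The approximability has a threshold at $\beta=3$. With high probability over the graph, for $2<\beta<3$ a factor of $1-1/e-\varepsilon$ is attained in polynomial time for every fixed $\varepsilon>0$, so connectivity costs essentially nothing. For $\beta\ge3$ no constant factor is attainable in polynomial time, assuming randomized Gap-ETH. For monotone submodular functions given by a value oracle, the best polynomial-time factor is $\Theta(1/\sqrt{\log\log n})$ when $\beta>3$ and $(\log\log n)^{-1+o(1)}$ when $\beta=3$. The first algorithm also attains $1-1/e-\varepsilon$ in polynomial time on any graph, provided the optimal solution has bounded radius.

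## 1. Introduction

This paper concerns the connected maximum coverage problem. Each node of a graph carries a set, and we seek at most $k$ nodes that induce a connected subgraph and together cover as many elements as possible.

The problem arose in cancer genomics [1]. The nodes are genes, the edges are interactions between their proteins, and the set of a gene lists the patients in whom it is mutated. A small connected set that covers many patients is a candidate driver pathway.

Formally, we are given an undirected graph $G=(V,E)$ on $n$ nodes, an integer $k$, and sets $S_v$ for $v\in V$. We maximize $f(V')=|\bigcup_{v\in V'}S_v|$ over connected sets $V'$ with $|V'|\le k$. In *connected submodular maximization*, $f$ is any monotone submodular function with $f(\emptyset)=0$, accessed through a value oracle.

Without connectivity the best polynomial-time factor is $1-1/e$ unless P = NP [2]. With connectivity, Vandin et al. [1] obtained a factor of order $1/r_{\mathrm{OPT}}$, where $r_{\mathrm{OPT}}$ is the radius of an optimal solution. Hochbaum and Rao [3] improved it to $\max\{(1-1/e)(1/r_{\mathrm{OPT}}-1/k),1/k\}$ by greedily selecting shortest paths from a center. Cervenjak et al. [4] obtained $\Omega(\varepsilon^3/r_{\mathrm{OPT}}^{\varepsilon})$ for each fixed $\varepsilon>0$. Belgi and Nutov [5], building on work of Hajiaghayi and Yun, gave a logarithmic approximation for submodular orienteering, which yields $\Omega(1/\log r_{\mathrm{OPT}})$ within the framework of [4]. Nearly logarithmic hardness is known for related problems with edge costs [6,7], and parameterized approximations are studied in [8].

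These bounds treat both the network and the data as worst case. In the application the data change from cohort to cohort, but the network does not. It is commonly modeled as *scale-free*: the fraction of nodes of degree $x$ decays like $x^{-\beta}$, with reported exponents mostly between 2 and 3 [9]. Such structure is known to help with problems like dominating set [10], where the graph is the whole input. We ask what connectivity costs on a scale-free network when the data are arbitrary.

Our main contribution is an answer for the Chung–Lu model of Definition 1. The following hold with high probability over the graph, with the objective and the budget chosen after the graph is drawn.

1. For $2<\beta<3$, the *Thin Set Algorithm* attains $1-1/e-\varepsilon$ in time $n^{O(1/\varepsilon)}$ (Theorem 5). The constant $1-1/e$ is best possible unless NP $\subseteq$ BPP.
2. For $\beta>3$, the *Hub Elimination Algorithm* attains $\Omega(1/\sqrt{\log\log n})$ in polynomial time. For submodular objectives, no algorithm with polynomially many value queries does asymptotically better (Theorems 6 and 7).
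3. For $\beta=3$, the best such factor lies between $\Omega(1/\log\log n)$ and $O(\log\log\log n/\log\log n)$. The critical exponent is thus the hardest one.
4. For $\beta\ge3$, explicit coverage instances admit no constant factor in polynomial time, assuming the randomized Gap Exponential Time Hypothesis (Theorem 8).

The threshold has a simple source. A node of degree $x$ typically has a neighbor of degree about $x^{1/(\beta-2)}$. For $\beta<3$ this exceeds $x$, so every region that offers many choices is close to the center and is cheap to connect. For $\beta\ge3$, smaller and smaller hubs can be nested at the ends of long paths, and each level of nesting causes a loss.

A second contribution holds for all graphs. Given $r\ge r_{\mathrm{OPT}}$, the Thin Set Algorithm attains $1-1/e-\varepsilon$ in time $n^{O(r/\varepsilon)}$ (Corollary 1). For bounded radius this removes the factor $1/r_{\mathrm{OPT}}$ from the bounds of [1,3].

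Several of our tools are borrowed. Climbing through nodes of increasing weight is the usual way to bound distances in scale-free graphs [11,12]. The Hub Elimination Algorithm adapts the recursive greedy method of Chekuri and Pál [7]. The hard instances use a recursive tree with geometric lengths, as in Halperin and Krauthgamer [6], and hide a solution in the manner of Nemhauser and Wolsey [13] and Vondrák [14].

## 2. Preliminaries and notations

The graph need not be connected. We write $d(u,v)$ for distance and $B(v,j)$ for the set of nodes within distance $j$ of $v$. An *$s$-walk* is a sequence of $s$ nodes in which consecutive nodes are equal or adjacent. Trees and walks are identified with their node sets when convenient. An optimal solution is denoted by $V^*$ and its value by $z^*$.

All our algorithms apply to any monotone submodular $f$ with $f(\emptyset)=0$, and an evaluation of $f$ counts as one step. We write $f(S\mid U)=f(S\cup U)-f(U)$.

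**Lemma 1.** *If a random set $S$ contains each node of $V^*$ with probability at least $p$, then $\mathbb E f(S)\ge pz^*$.*

**Proof.** Order $V^*$ and assign to each node its marginal value given its predecessors. These numbers sum to $z^*$. By monotonicity and submodularity, $f(S)$ is at least their sum over $S\cap V^*$. □

**Lemma 2.** *Let some node sets be called small, such that singletons and subsets of small sets are small. The edges of a tree that is not small can be partitioned into subtrees, each of which is not small and is a union of at most three small sets.*

**Proof.** Root the tree and take a deepest node $v$ whose subtree is not small. Starting from $\{v\}$, add the subtrees of its children one at a time until the set is no longer small. The result is a union of two small sets. Cut it off, keeping $v$, and repeat until the remaining tree is small. Merge this remainder with the last piece. □

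**Definition 1.** Fix constants $\beta>2$ and $a>1$. The random graph $\mathrm{CL}(n,\beta)$ has nodes $1,\dots,n$ with weights $w_i=a(n/i)^{1/(\beta-1)}$. Each pair $ij$ is an edge independently with probability $\min\{1,w_iw_j/n\}$.

This is the power-law model of Chung and Lu [11], up to a scaling of the weights. Constants may depend on $a$ and $\beta$, and "w.h.p." means with probability $1-o(1)$ as $n\to\infty$. For $x\ge a$ there are $\lfloor n(a/x)^{\beta-1}\rfloor$ nodes of weight at least $x$, and their total weight is $O(nx^{2-\beta})$. The quantity $\nu=\sum_iw_i^2/n$ is $O(\log n)$ for $\beta=3$ and $O(1)$ for $\beta>3$.

In a breadth first search (BFS), we *process* a discovered node by exposing all its edges. Pairs of unprocessed nodes remain unexposed.

**Lemma 3.** *There are constants $C,\eta>0$ such that the following holds in $\mathrm{CL}(n,\beta)$ for every node $v$ and integer $t\in[C\ln n,\eta n]$. With probability at least $1-n^{-5}$, if BFS from $v$ processes $t$ nodes, then by that time it has discovered at least $(1+\eta)t$ nodes.*

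**Proof.** Choose $\eta$ with $a^2(1-2\eta)\ge1+2\eta$. While fewer than $(1+\eta)t\le2\eta n$ nodes are discovered, the number of new nodes found by each processed node dominates a binomial variable of mean at least $1+2\eta$, whatever the past. By the Chernoff bound the failure probability is $e^{-\Omega(t)}$. □

**Lemma 4.** *W.h.p., each node of $\mathrm{CL}(n,\beta)$ lies in a component with $O(\log n)$ nodes or is within distance $O(\log n)$ of node 1.*

**Proof.** Apply Lemma 3 to all $v$ and $t$. If the component of $v$ has at least $C\ln n$ nodes, so does $B(v,\lceil C\ln n\rceil)$. From there the balls grow by a factor $1+\eta$ per step. Hence BFS processes $\lfloor\eta n\rfloor$ nodes within distance $O(\log n)$, and then has $\Omega(n)$ discovered but unprocessed nodes. If node 1 is still undiscovered, it is adjacent to one of them with probability $1-e^{-\Omega(w_1)}$. □

## 3. Known results on coverage and orienteering

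We use the following three results.

**Theorem 1** ([15]). *Monotone submodular maximization under a knapsack constraint has a deterministic polynomial-time $(1-1/e)$-approximation algorithm.*

**Theorem 2** ([5, Theorem 3], with unit lengths). *For $s\ge2$, finding an $s$-walk with given endpoints that maximizes a monotone submodular function has a deterministic polynomial-time $\Omega(1/\log s)$-approximation algorithm.*

Randomized Gap-ETH asserts that, for some $\varepsilon>0$, no randomized subexponential-time algorithm distinguishes satisfiable 3-CNF formulas from those that are not even $(1-\varepsilon)$-satisfiable.

**Theorem 3** ([16, Corollary 2]). *Assume randomized Gap-ETH, and fix $\varepsilon>0$ and a function $T$. Given a set system in which some $m$ sets cover the universe, no algorithm finds $m$ sets covering a $1-1/e+\varepsilon$ fraction of it in time $T(m)$ times a polynomial in the input size.*

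## 4. Approximation algorithms

### 4.1. Thin set algorithm

Let $G$ be any graph and let $c$ be a node, called the center.

**Definition 2.** A set $S$ is *$L$-thin* if $|S\cap B(c,j)|\le L(j+1)$ for every integer $j\ge0$.

Subsets of $L$-thin sets are $L$-thin. The union of an $L$-thin set and an $L'$-thin set is $(L+L')$-thin. The connected 1-thin sets containing $c$ are exactly the shortest paths from $c$, which are the building blocks used in [3]. We allow a larger constant.

**Algorithm 1** Thin set algorithm.

> **Input** $G$, $f$, $k$, center $c$, and $\varepsilon\in(0,1)$.
> 1. $L\leftarrow\lceil18/\varepsilon\rceil$. List the family $\mathcal F$ of connected $4L$-thin sets with at most $k$ nodes.
> 2. Let $V_1$ be the member of $\mathcal F$ of largest value.
> 3. Make each $P\in\mathcal F$ with $c\in P$ and $|P|\ge2$ an item of cost $|P|-1$. The value of a collection of items is $f$ of their union. Apply Theorem 1 with budget $k-1$, and let $V_2$ be the union of the selected items.
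>
> **Output** The better of $V_1$ and $V_2$.

All items contain $c$, so the output is feasible. The key step of the analysis is that a tree which is not thin can pay for its own connection to the center.

**Lemma 5.** *Let $P$ be a tree in $G$ that is $3L$-thin but not $L$-thin. There is a random connected $4L$-thin set $P'$, with $c\in P'$ and $2\le|P'|\le|P|$, that contains each node of $P$ with probability at least $1-18/L$.*

**Proof.** Choose $j$ such that more than $L(j+1)$ nodes of $P$ lie in $B(c,j)$, and call these nodes *near*. Apply Lemma 2, calling a set small if it has at most $3(j+1)$ near nodes. We obtain subtrees $Q_1,\dots,Q_q$, each with more than $3(j+1)$ and at most $9(j+1)$ near nodes. Thus $q>L/9\ge2$.

Let $b_i$ be the number of nodes that $Q_i$ shares with the other subtrees. Since $\sum_i|Q_i|=|P|+q-1$, we have $\sum_ib_i\le2(q-1)$. So at least $q/2$ indices satisfy $b_i\le3$. Choose one of them uniformly, and delete the nodes that belong only to $Q_i$. More than $3j$ nodes are deleted, and each node of $P$ is deleted with probability at most $2/q<18/L$.

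The other subtrees form at most three components, each containing a near node. Join one near node of each component to $c$ by a shortest path. This adds at most $3j$ nodes. The resulting set $P'$ is connected and $(3L+3)$-thin. □

**Theorem 4.** *For every graph and every center, the Thin Set Algorithm returns a solution of value at least $(1-1/e-\varepsilon)z^*$.*

**Proof.** If $V^*$ is $L$-thin then $V_1$ is optimal. Otherwise apply Lemma 2 to a spanning tree of $V^*$, with the $L$-thin sets as small sets. The resulting subtrees $P_i$ satisfy the hypothesis of Lemma 5, and $\sum_i(|P_i|-1)\le k-1$.

The sets $P_i'$ of Lemma 5 are therefore items of total cost at most $k-1$. By Lemma 1 their union has expected value at least $(1-\varepsilon)z^*$. Theorem 1 gives $f(V_2)\ge(1-1/e)(1-\varepsilon)z^*$. □

**Complexity:** Each member of $\mathcal F$ other than a singleton arises from a smaller member by adding a neighbor. The running time is therefore polynomial in $n$ and $|\mathcal F|$.

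**Corollary 1.** *On any graph, given an integer $r\ge\max\{1,r_{\mathrm{OPT}}\}$, the factor $1-1/e-\varepsilon$ is attained in time $n^{O(r/\varepsilon)}$. If the maximum degree is $\Delta\ge2$, the time is $\Delta^{O(r/\varepsilon)}n^{O(1)}$.*

**Proof.** For each $c$, run the algorithm on the subgraph induced by $B(c,r)$. One of these subgraphs contains $V^*$. In each of them a $4L$-thin set has at most $4L(r+1)$ nodes, and a connected set is described by a traversal of a spanning tree. □

### 4.2. Networks with exponent below three

Let $2<\beta<3$ and take $c$ to be node 1. We first show that the neighborhood of a node is small unless the node is close to $c$. Write $\ell_d=\lfloor d/2\rfloor+1$.

**Lemma 6.** *There are constants $K$ and $\theta<1$ such that w.h.p. every node $v$ at finite distance $d$ from $c$ satisfies*
$$d+1\le K\ln n,\qquad |B(v,\ell_d)|\le Kn^{K\theta^d}\ln n.\tag{1}$$

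**Proof.** The first inequality follows from Lemma 4. For the second, fix $\gamma>1$ with $\gamma(\beta-2)<1$ and put $X=n^{(\beta-2)/(\beta-1)}$. Every other node of weight at least $X$ is adjacent to $c$. Fix $\kappa\in(0,1)$ with $n^\kappa\le X$ and $2\kappa<1-\gamma(\beta-2)$, and let $y_0$ be a large constant.

Fix $v$ and $y\in[y_0,n^\kappa]$. Put $t=\lceil y\ln n\rceil$ and $x_i=y^{\gamma^i}$, and let $I\ge0$ be the first index with $x_I\ge X$. We claim that, with probability $1-O(n^{-4})$, for all $j$,
$$|B(v,j)|\ge t\quad\text{implies}\quad d(v,c)\le j+I+3.\tag{2}$$

Run BFS until $t$ nodes are processed. By Lemma 3 there is a set $A\subseteq B(v,j+1)$ of $\lceil\eta t\rceil$ unprocessed nodes. For $0\le i\le I$, let $U_i$ consist of the unprocessed nodes outside $A$ with weight in $[x_i,2x_i)$. These sets are disjoint. Since $x_i\le X^\gamma$, we have $nx_i^{1-\beta}\ge n^{2\kappa}$, and hence $|U_i|=\Omega(nx_i^{1-\beta})$.

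Put $q=\lceil20\ln n\rceil$. Each node of $U_0$ independently has a neighbor in $A$ with probability at least $\frac12\min\{1,|A|y/n\}$. The expected number of such nodes is at least
$$\min\{|U_0|/2,\ \Omega(y^{3-\beta}\ln n)\}\ge2q.$$
Likewise, given $q$ nodes of $U_i$, the expected number of their neighbors in $U_{i+1}$ is at least
$$\min\{|U_{i+1}|/2,\ \Omega(qx_i^{1-\gamma(\beta-2)})\}\ge2q.$$
Both inequalities hold when $y_0$ is large enough. Each step exposes new pairs, and yields $q$ nodes except with probability $e^{-q/4}\le n^{-5}$. After $I+1=O(\log\log n)$ steps we reach $U_I$, whose nodes are adjacent to $c$. This proves (2).

Now put $\theta=\gamma^{-1/2}$. If $\gamma^6\theta^d>\kappa$, the bound in (1) is trivial for $K\ge\gamma^6/\kappa$. For all other $d\le n$ and all $v$, apply (2) with $y=\max\{y_0,n^{\gamma^6\theta^d}\}$, so that $I\le d/2-5$. If $d(v,c)=d$ and $|B(v,\ell_d)|\ge t$, then (2) gives $d\le d-1$. Hence $|B(v,\ell_d)|<t$. □

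**Lemma 7.** *If (1) holds for all nodes in the component of $c$, then for every $L\ge1$ this component contains $n^{O(L)}$ connected $L$-thin sets.*

**Proof.** Let $S$ be such a set. Traverse a spanning tree of $S$, using each edge twice. Cut the traversal into segments, where a segment starting at distance $d$ from $c$ has $\ell_d$ steps. The last segment may be shorter, and we append an empty segment to mark the end.

Describe $S$ by the first node and, for each segment, the set of nodes it steps to and its final node. For a segment starting at a given node at distance $d$, the number of options is at most $(2eb/\ell_d)^{\ell_d}$, where $b$ is the bound on the ball size in (1).

Say that the segment has *class* $i$ if $2^i\le d+1<2^{i+1}$. The logarithm of its number of options is then at most
$$\phi_i=2^i\left(K\theta^{2^i-1}\ln n+\ln\frac{4eK\ln n}{2^i}\right).$$
A full segment of class $i$ has at least $2^{i-1}$ steps and stays in $B(c,2^{i+2}-1)$. By thinness, this ball contains at most $L2^{i+2}$ edges of the spanning tree. So there are at most $16L+2$ segments of class $i$.

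Only classes with $2^i\le K\ln n$ occur, and the sum of $\phi_i$ over them is $O(\ln n)$. Consider the random process that chooses the first node uniformly and then each option uniformly. It produces any given $S$ with probability at least $n^{-O(L)}$. This bounds the number of sets $S$. □

**Theorem 5.** *Let $2<\beta<3$. W.h.p. $\mathrm{CL}(n,\beta)$ has the following property. For all $f$, $k$ and $\varepsilon\in(0,1)$, the Thin Set Algorithm centered at node 1 attains the factor $1-1/e-\varepsilon$ in time $n^{O(1/\varepsilon)}$.*

**Proof.** Lemmas 6 and 7 bound the number of members of $\mathcal F$ in the component of $c$. By Lemma 4, the other components have only $n2^{O(\log n)}$ subsets in total. Apply Theorem 4. □

The constant cannot be improved. Node $c$ always has $\Omega(n^{3-\beta})$ neighbors. Place on them the sets of an ordinary maximum coverage instance with budget $k$, give all other nodes empty sets, and allow $k+1$ nodes. Dropping the least useful set from a solution loses at most a fraction $1/(k+1)$ of its value, and bounded $k$ can be solved exactly. By [2], a polynomial-time factor $1-1/e+\varepsilon$ on these random graphs would imply NP $\subseteq$ BPP.

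### 4.3. Networks with larger exponent – the hub elimination algorithm

Up to a constant factor, it suffices to find good walks of logarithmic length.

**Lemma 8.** *Suppose every component of $G$ has diameter at most $D=O(\log n)$. Let $s=\min\{k,\lfloor b\ln n\rfloor\}$ for a constant $b>0$. A polynomial-time $\rho$-approximation for the best $s$-walk in a given component, valid for all monotone submodular objectives, yields a polynomial-time $\Omega(\rho)$-approximation for connected submodular maximization.*

**Proof.** In each component select $q=\max\{1,\lfloor k/(s+D)\rfloor\}$ walks in turn, each approximately maximizing the marginal value. Join the later walks to the first by shortest paths. This uses at most $k$ nodes. Return the best result over all components.

A traversal of a spanning tree shows that $V^*$ is covered by at most $3k/s$ walks. In the component of $V^*$, each selection therefore closes a fraction $\rho s/(3k)$ of the remaining gap to $z^*$. The factor obtained is at least $1-e^{-\rho qs/(3k)}$, and $qs/k=\Omega(1)$. □

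With Lemma 4 and Theorem 2 this gives $\Omega(1/\log\log n)$ for every $\beta>2$. For $\beta>3$ we do better by removing the heavy nodes in stages. As they disappear the balls shrink, and we can afford to guess more nodes of the walk at once.

Let $\beta>3$. Fix $\lambda\in(1/(\beta-2),1)$, put $\zeta=\min\{1,\lambda(\beta-2)-1\}$, and let $\bar\nu\ge2$ be a constant upper bound on $\nu$. Define
$$x_i=n^{\lambda^i},\quad p_i=\lceil\lambda^{-1-i/2}\rceil,\quad q_i=\left\lceil\frac6{\zeta\lambda^i}\right\rceil,\quad s_0=\frac{\zeta\ln n}{4\ln\bar\nu},\quad s_{i+1}=\frac{s_i}{p_i}.$$
Let $h$ be the first index with $s_h<1$. Since $\prod_{j<i}p_j\ge\lambda^{-i^2/4}$, we have $h=O(\sqrt{\log\log n})$.

Let $G_i$ be the subgraph induced by the nodes of weight at most $x_i$, so that $G_0=G$ for large $n$. The nodes of $G_i$ outside $G_{i+1}$ are the *$i$-hubs*.

**Lemma 9.** *W.h.p., for all $i<h$, every ball of radius $s_i$ in $G_i$ contains at most $x_i^3$ nodes and at most $q_i$ $i$-hubs.*

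**Proof.** Fix $i$ and the center $v$ of the ball. Mark all $i$-hubs, and mark each other node of $G_i$ independently with probability $x_i^{-2}$. The expected total marked weight is
$$O(nx_{i+1}^{2-\beta}+nx_i^{-2})=O(nx_i^{-1-\zeta}).$$

Suppose the ball has more than $q_i$ marked nodes. Take the first $q_i$ of them, other than $v$, in BFS order. The union of their BFS paths is built from $\{v\}$ in $q_i$ steps. Each step adds a path of at most $s_i$ edges that starts at a node already present, otherwise uses new nodes, and ends at a new marked node.

We bound the expected number of such sequences of paths. In each step there are at most $q_is_i+1$ starting nodes, each of weight at most $x_i$. Summing over an interior node contributes a factor of at most $\bar\nu$, and summing over the marked endpoint contributes $O(x_i^{-1-\zeta})$. So each step contributes at most
$$(q_is_i+1)\,x_i\,s_i\,\bar\nu^{s_i}\,O(x_i^{-1-\zeta})\le x_i^{-\zeta/2}.$$
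Here we used $\bar\nu^{s_i}\le x_i^{\zeta/4}$, $q_is_i=O(\log n)$ and $\ln x_i=(\ln n)^{1-o(1)}$. Thus the ball has more than $q_i$ marked nodes with probability at most $x_i^{-\zeta q_i/2}\le n^{-3}$.

This bounds the number of hubs. A ball with more than $x_i^3$ nodes has more than $q_i$ marked nodes with conditional probability at least $1/2$, so it occurs with probability at most $2n^{-3}$. Take a union bound over $v$ and $i$. □

The algorithm fills the $s\le s_0$ positions of a walk recursively. A call at level $i$ receives an interval $J$ of at most $s_i$ vacant positions, whose neighboring positions, if any, are filled. It also receives a set $Z$ of candidate nodes and an objective $g$. The first call has $i=0$, all positions vacant, and $Z$ a component of $G$.

**Algorithm 2** Hub elimination algorithm.

> **Input** $i$, $J$, $Z$, $g$.
>
> **for** every combination of the following choices **do**
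> 1. Choose a node $v\in Z$ of $G_i$. Let $Z'$ be its ball of radius $s_i$ in $G_i$.
> 2. Fill every $(\lfloor|J|/p_i\rfloor+1)$-th position of $J$ with a node of $Z'$.
> 3. Fill each other position of $J$ with an $i$-hub in $Z'$, or leave it vacant.
>
> Discard the combination if two consecutive positions hold distinct nonadjacent nodes. Otherwise fill the maximal vacant intervals $J'\subseteq J$ from left to right, by calls with input $i+1$, $J'$, $Z'$, $g(\cdot\mid U)$. Here $U$ is the set of nodes placed in $J$ so far. Discard the combination if a call fails.
>
> **end for**
>
> **Output** The best complete filling of $J$, or failure if there is none.

Step 2 fills fewer than $p_i$ positions and leaves vacant intervals of length at most $s_{i+1}$. In particular, level $h-1$ makes no calls.

**Lemma 10.** *If $J$ has a valid filling $O$ by nodes of $Z$ that lie in $G_i$, then the call returns a filling of value at least $g(O)/(h-i)$.*

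**Proof.** We use downward induction on $i$. Choose $v$ in $O$, so that $O\subseteq Z'$. Let steps 2 and 3 agree with $O$, filling all positions at which $O$ has an $i$-hub. The remaining parts $O_1,\dots,O_p$ of $O$ lie in $Z'$ and in $G_{i+1}$. If there are none, as is the case for $i=h-1$, this combination produces $O$ itself.

Otherwise let $U_j$ be the set of nodes placed after $j$ recursive calls. By induction the calls succeed, and $g(O_j\mid U_{j-1})\le(h-i-1)(g(U_j)-g(U_{j-1}))$. By submodularity,
$$g(O)\le g(U_p)+\sum_jg(O_j\mid U_{j-1})\le(h-i)\,g(U_p).\qquad\square$$

**Complexity:** By Lemma 9, a call at level $i$ tries at most $|Z|\,x_i^{3p_i}(q_i+1)^{s_i}$ combinations, where $|Z|\le x_{i-1}^3$ for $i\ge1$. The logarithm of this number is $O((\lambda^{i/2}+(i+1)\lambda^i)\ln n)$, which sums over all levels to $O(\ln n)$. Each combination makes at most $s_0$ calls, and $s_0^h=n^{o(1)}$. The total time is polynomial.

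Lemmas 4 and 8–10, together with Theorem 2 for $\beta=3$, prove the following.

**Theorem 6.** *W.h.p. on $\mathrm{CL}(n,\beta)$, for all $f$ and $k$, a deterministic polynomial-time algorithm attains the factor $\Omega(1/\sqrt{\log\log n})$ if $\beta>3$, and $\Omega(1/\log\log n)$ if $\beta=3$.*

## 5. Hardness of approximation for exponent at least three

### 5.1. A tree of nested choices

Let $h\ge2$ and $N\ge m\ge2$ be integers. The tree $T_0$ is a single leaf. The tree $T_i$ has a root with $N$ *legs*, numbered $1,\dots,N$. Each leg is a path of $m^{i-1}$ edges that ends at the root of a copy of $T_{i-1}$. The root of $T_i$ has *level* $i$, and the ends of its legs are its *children*. Nodes of level at least 1 are *branching nodes*. Put
$$k=hm^h+1,\qquad\delta=(h+1)^{-2}.$$

For a set $W$ of $m$ leg numbers, let $T_W$ be the subtree of $T_h$ obtained by starting at the root and following the legs in $W$ at every branching node. It has exactly $k$ nodes.

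**Lemma 11.** *Select leaves of $T_h$ that, together with the root, span at most $(h+1)m^h$ edges. Give value 1 to the selected leaves and 0 to the others. Give each branching node $u$ a value $g_u\ge0$, equal to 0 if no leaf below it is selected. Suppose that*
$$g_u\le\frac{3y_u}{3+y_u}+\delta,\qquad\text{where }y_u=\frac1m\sum_{v\text{ child of }u}g_v.\tag{3}$$
*Then the root has value at most $4/h$.*

**Proof.** Let $u$ have level $i$ and a selected leaf in its subtree. Let $b_u$ be the number of edges spanned by $u$ and the selected leaves in its subtree. We show by induction that
$$g_u\le\frac{4(b_u/m^i+1)}{(i+1)^2}.$$
This is clear for $i=0$. For $i\ge1$ we have $b_u=\sum_v(b_v+m^{i-1})$, summed over the children whose subtrees contain a selected leaf. Hence $y_u\le4b_u/(m^ii^2)$.

The Cauchy–Schwarz inequality gives $3y/(3+y)\le(1-t)^2y+3t^2$ for $y\ge0$ and $t\in[0,1]$. With $t=1/(i+1)$, inequality (3) yields
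$$g_u\le\frac{4b_u/m^i+3}{(i+1)^2}+\delta,$$
which completes the induction. At the root the bound is at most $4(h+2)/(h+1)^2\le4/h$. □

We shall also use the elementary inequality $1-e^{-y}\le3y/(3+y)$ for $y\ge0$.

### 5.2. Finding the tree in the network

Let $\beta\ge3$ and $\sigma=\sum_{i=0}^{h-1}(\beta-2)^i$. Assume that
$$m\ge\sigma,\qquad(h+1)m^h\le\sqrt{\ln n},\qquad N=\lfloor n^{1/(8\beta\sigma)}\rfloor.\tag{4}$$
Then $\sigma\le(\ln n)^{1/4}$, so $\ln N=\Omega((\ln n)^{3/4})$.

**Lemma 12.** *Under (4), a polynomial-time procedure w.h.p. finds a copy of $T_h$ in $\mathrm{CL}(n,\beta)$ with the following property. For every connected set $S$ of at most $k$ nodes of the graph, the root and the leaves of $T_h$ in $S$ span at most $(h+1)m^h$ edges of $T_h$.*

**Proof.** Put $\omega_0=1$ and $\omega_i=N^2\omega_{i-1}^{\beta-2}$. Then $\omega_h=N^{2\sigma}\le n^{1/(4\beta)}$ and $N^{h-i}\omega_i\le\omega_h$. Fix a root $z$ with weight in $[\omega_h,2\omega_h]$. We grow the tree from $z$, so that nodes of level $i$ have weight at least $\omega_i$.

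At a node of level $i$, choose $\lceil\omega_i/4\rceil$ unused neighbors to start the legs. If $i=1$, keep $N$ of them. Otherwise extend the legs one edge at a time to unused nodes, abandoning any leg that cannot be extended. Require the last edge to reach a node of weight at least $\omega_{i-1}$, and keep $N$ completed legs.

Each used node is tested against the unused nodes at most once, so every test concerns unexposed pairs. In total at most $h\omega_h\sqrt{\ln n}+1\le n^{1/4}$ nodes are used. This is a negligible part of the nodes of weight at least $\omega_i$, for every $i$. An ordinary extension therefore succeeds with conditional probability at least $1/3$, and a last extension with conditional probability at least $\omega_{i-1}^{2-\beta}/4$.

By Chernoff bounds the initial neighbors exist, a quarter of the legs survive each ordinary step, and a fraction $\omega_{i-1}^{2-\beta}/8$ survive the last step. The number completed is then $\Omega(4^{-\sqrt{\ln n}}N^2)\ge N$. Each step fails with probability $e^{-\Omega(N)}$, so w.h.p. the construction succeeds.

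Next we show that w.h.p. $B(z,R)$ induces a tree, where $R=\lfloor\sqrt{\ln n}\rfloor$. Otherwise there is a path from $z$, possibly trivial, that ends in a cycle, with $j\le2R+1$ edges in all. There are $O(R^2)$ such shapes. The expected number of copies of each is at most $w_zw_1\nu^{j-1}/n$. Since $w_z=O(n^{1/12})$, $w_1=O(\sqrt n)$ and $\nu=O(\log n)$, the total is $o(1)$.

Finally, let $S$ contain a leaf of $T_h$. Add to $S$ the path from that leaf to $z$, which has at most $m^h$ edges. The resulting connected set has at most $(h+1)m^h+1$ nodes, so it lies in $B(z,R)$. As this ball induces a tree, the set contains the path of $T_h$ from $z$ to each leaf in $S$. □

### 5.3. Submodular objectives

**Theorem 7.** *Fix $\beta\ge3$ and a constant $C$. W.h.p. $\mathrm{CL}(n,\beta)$ has the following property. Every randomized algorithm for connected submodular maximization that makes at most $n^C$ value queries has, for some $f$ and $k$, expected approximation factor*

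- *$O(1/\sqrt{\log\log n})$ if $\beta>3$;*
- *$O(\log\log\log n/\log\log n)$ if $\beta=3$.*

*This holds even if the algorithm is designed for the particular graph and has unlimited computation.*

**Proof.** Take $m=\lceil h^3\sigma\rceil$, with $h$ as large as (4) permits. For $\beta>3$ we have $\ln m=\Theta(h)$, so $h=\Theta(\sqrt{\log\log n})$. For $\beta=3$ we have $m=h^4$, so $h=\Theta(\log\log n/\log\log\log n)$. It suffices to prove the bound $O(1/h)$ using the tree of Lemma 12.

*The objective.* Divide the leg numbers into $m$ groups of size at least $\lfloor N/m\rfloor$. Form $W$ by choosing one number uniformly and independently from each group. For $g\in[0,1]^N$, put $x=\frac1m\sum_{j\in W}g_j$ and $y=\frac1m\sum_jg_j$. Let $\psi(x)=e^{-x}$ on $[0,\delta]$, and $\psi(x)=e^{-\delta}(1+\delta-x)$ on $[\delta,1]$. Define
$$\Phi_W(g)=\min\left\{1,\frac{1-\psi(x)e^{-(y-x)}}{1-\delta}\right\},\qquad\Phi_0(g)=\min\left\{1,\frac{1-e^{-y}}{1-\delta}\right\}.$$
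Given $S\subseteq V$, assign 1 to the leaves in $S$ and 0 to the other leaves. Assign to each branching node the result of applying $\Phi_W$ to the values of its children. Let $f_W(S)$ be the value of the root. Define $f_0$ from $\Phi_0$ in the same way.

The function $\psi$ is positive, decreasing, convex and differentiable. So the partial derivatives of $1-\psi(x)e^{-(y-x)}$ with respect to $g$ are nonnegative and nonincreasing in every coordinate. Truncation preserves this property of diminishing increments. Induction on the level now shows that $f_W$ is monotone submodular. Also $f_W(\emptyset)=0$, and $f_W(T_W)=1$ because $\psi(1)\le\delta$.

On the other hand $\Phi_0(g)\le1-e^{-y}+\delta$. By Lemmas 11 and 12, every feasible $S$ has $f_0(S)\le4/h$.

*Indistinguishability.* We have $\Phi_W(g)=\Phi_0(g)$ if $x\le\delta$. The same holds if $y\ge\ln(1/\delta)$, since $\psi(x)\le e^{-x}$ and both values are then 1.

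Fix $S$ and a branching node, and let $g$ hold the values of its children in the evaluation of $f_0(S)$. Suppose $y<\ln(1/\delta)$. Then $mx$ is a sum of independent variables in $[0,1]$, and its mean is $\mu\le m\ln(1/\delta)/\lfloor N/m\rfloor$. By the Chernoff bound,
$$\Pr[x>\delta]\le\left(\frac{e\mu}{\delta m}\right)^{\delta m}\le N^{-\delta m/2}=n^{-\Omega(h)}.$$
A union bound over the branching nodes, with induction from the leaves, gives $\Pr[f_W(S)\ne f_0(S)]\le n^{1-\Omega(h)}$.

Run a deterministic algorithm on $f_0$. Its queries and output do not depend on $W$. Since $h\to\infty$, with probability $1-o(1/h)$ the function $f_W$ agrees with $f_0$ on all these sets. The algorithm then returns the same set on $f_W$, of value at most $4/h$. Averaging over the random choices of a randomized algorithm completes the proof. □

### 5.4. Coverage objectives

**Theorem 8.** *Assume randomized Gap-ETH, and fix $\beta\ge3$, $\rho>0$ and a function $T$. No algorithm running in time $T(k)$ times a polynomial has the following property: for all large $n$, with probability at least $1/2$ over $\mathrm{CL}(n,\beta)$, it attains the factor $\rho$ on every connected maximum coverage instance on that graph.*

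**Proof.** Suppose such an algorithm exists, and fix an integer $h>\max\{2,5/\rho\}$. Take an instance of Theorem 3. We may assume $m\ge\max\{\sigma,2/\delta\}$, as otherwise exhaustive search is polynomial.

Choose $n$ so that (4) holds and $N$ is at least the number of sets. A function of $m$ times a polynomial in the input size suffices. Pad the instance with empty sets to obtain $A_1,\dots,A_N$. Draw the graph and apply Lemma 12.

*The instance.* A *labeling* assigns an element $e_u$ of the universe to each branching node $u$. A leaf covers the labeling if $e_u\in A_j$ whenever the path from the root to that leaf takes leg $j$ at $u$. All other nodes cover nothing. If $W$ indexes $m$ sets covering the universe, then $T_W$ covers every labeling.

Let $f(S)$ be the fraction of labelings covered by $S$. Labels in different subtrees are independent. So $f(S)$ is computed from the leaves upward, by applying at each branching node the function
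$$F(g)=\mathbb E_e\Big[1-\prod_{j:\,e\in A_j}(1-g_j)\Big],$$
where $e$ is a uniform element of the universe. As $h$ is constant, this takes polynomial time.

Sample $nh^2$ independent uniform labelings, and use them as the elements of a coverage instance. By Hoeffding's inequality, w.h.p. the sampled fraction covered by $S$ is within $1/h$ of $f(S)$ for all $S\subseteq V$. With probability $1/2-o(1)$, the algorithm thus returns a feasible $S$ with $f(S)\ge\rho-1/h>4/h$.

*Recovering $m$ sets.* By Lemmas 11 and 12, some branching node violates (3). We can therefore find $g\in[0,1]^N$ with
$$F(g)>\frac{3y}{3+y}+\delta,\qquad y=\frac1m\sum_jg_j.$$
Pipage rounding [17] converts any $g$ in polynomial time into at most $\lceil\sum_jg_j\rceil$ sets that cover a fraction at least $F(g)$.

If $y\le1$, round $g$ and add sets greedily until there are $m$. Each greedy step covers at least a fraction $1/m$ of what remains. The uncovered fraction is then at most
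$$(e^{-y}-\delta)e^{-1+y+1/m}\le(1-\delta)e^{-1+1/m}\le e^{-1-\delta/2}.$$

If $y>1$, then $F(g)\le1$ forces $y<3/2$. The function $F$ is concave along rays from the origin, so $F(g/y)\ge F(g)/y>3/(3+y)>2/3$. Rounding $g/y$ gives $m$ sets that cover more than $2/3$ of the universe.

In both cases we exceed $1-1/e$ by a positive constant. Repetition amplifies the success probability, contradicting Theorem 3. □

The same proof applies when the graph is $T_h$ itself. Under the same hypothesis, connected maximum coverage therefore has no constant-factor approximation in time $T(k)$ times a polynomial, even on trees.

## 6. The approximation bounds and a comparison with earlier results

The table lists the bounds that hold w.h.p. on $\mathrm{CL}(n,\beta)$.

| Exponent | Attained in polynomial time | Upper limit on the factor |
|---|---|---|
| $2<\beta<3$ | $1-1/e-\varepsilon$ | $1-1/e$, unless NP $\subseteq$ BPP |
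| $\beta=3$ | $\Omega(1/\log\log n)$, using [5] | $O(\log\log\log n/\log\log n)$, value oracle |
| $\beta>3$ | $\Omega(1/\sqrt{\log\log n})$ | $O(1/\sqrt{\log\log n})$, value oracle |

The guarantees of [1,3,4] tend to zero as the radius of the optimal solution grows. The general result of [5], combined with Lemma 8, gives $\Omega(1/\log\log n)$ on these networks. Our algorithms improve on this for every $\beta\ne3$, and Theorem 7 shows that it is nearly optimal at $\beta=3$. Under randomized Gap-ETH, a polynomial-time constant factor for coverage exists in this model exactly when $\beta<3$.

Two gaps remain. At $\beta=3$ the bounds differ by a factor of $\log\log\log n$. For explicit coverage instances with $\beta\ge3$ we exclude constant factors, but the precise rates are proved only in the value oracle model. The results are also asymptotic, and the polynomials have large degree. On a measured network the guarantee of Theorem 4 holds without any model, and only the running time depends on the number of thin sets.
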